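# Limits of the A Posteriori Error Bound for the Weak Orthogonal Greedy Algorithm on the Product-Szegő Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Qian, Temlyakov and Cao bounded the error of the weak orthogonal greedy algorithm after $n$ steps by $M(1+S_n)^{-1/2}$, where $S_n=\sum_{k\le n}(t_k/v_k)^2$. Here $M$ bounds the $\ell^1$ norm of a dictionary expansion of the input, $t_k$ is the weakness parameter, and $v_k$ is the distance from the $k$-th selected element to the span of the earlier ones. We study this bound for the product-Szegő dictionary in $d$ variables. (i) If all $t_k\ge t>0$, then $S_n=O(n\log^d n)$ for every input. For $t\le 2^{-12d}$ we find the exact order of the largest possible $S_n$, jointly in $n$ and $t$. (ii) The error bound can be improved by a factor $\exp(-cS_n/n)$. When the weakness parameters are unrestricted, this is optimal up to the value of $c$ for $n\le S_n\le c'n^2$. (iii) If all $t_k\ge t>0$, the geometric means of the $v_k$ are bounded away from zero, so $v_n$ never tends to zero.

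## I. Introduction

Adaptive Fourier decomposition approximates a signal in a Hardy space by Szegő kernels whose parameters are selected from the signal [2], [3]. In their study of its two-dimensional versions, Gao, Qian, Temlyakov and Cao [1] proved an *a posteriori* error bound for the weak orthogonal greedy algorithm (WOGA). We ask how much this bound can gain, and how far it can be improved, on the dictionary that they use.

Let $\mathbb D$ be the unit disc and $H^2=H^2(\mathbb D^d)$. The product-Szegő dictionary is
$$\mathcal A=\{\psi_x:x\in\mathbb D^d\},\qquad \psi_{(a_1,\dots,a_d)}=e_{a_1}\otimes\dots\otimes e_{a_d},\qquad e_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az}.$$
The case $d=2$ is that of [1]. With $w(z)=\prod_i(1-|z_i|^2)^{1/2}$ we have $\langle F,\psi_x\rangle=w(x)F(x)$. We write
$$\|F\|_*=\sup_{x}|\langle F,\psi_x\rangle|=\sup_x w(x)|F(x)|.$$

Given $f\in H^2$ and $x_1,\dots,x_n\in\mathbb D^d$, put $\psi_k=\psi_{x_k}$. Let $P_k$ be the orthogonal projection onto $H_k=\operatorname{span}\{\psi_1,\dots,\psi_k\}$, with $P_0=0$, and let $f_k=f-P_{k-1}f$. These points and numbers $t_k\in(0,1]$ form a *run* of WOGA of length $n$ if
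$$f_k\ne0,\qquad |\langle f_k,\psi_k\rangle|\ge t_k\|f_k\|_*,\qquad k=1,\dots,n.\tag{1}$$
It is a *$t$-run* if all $t_k\ge t$. The value $t=1$ gives the orthogonal greedy algorithm (OGA), and $t=0$ imposes no restriction. Set
$$v_k=\|\psi_k-P_{k-1}\psi_k\|\in(0,1],\qquad S_n=\sum_{k=1}^n(t_k/v_k)^2 .$$
Let $\mathcal H(\mathcal A,M)$ consist of the sums $\sum c_j\psi_{y_j}$ with $\sum|c_j|\le M$. The bound of [1], which holds for any dictionary, is
$$\|f_{n+1}\|\le M(1+S_n)^{-1/2},\qquad f\in\mathcal H(\mathcal A,M).\tag{2}$$
Replacing each $v_k$ by $1$ gives the *a priori* bounds of [4], [5], of order $n^{-1/2}$ for constant $t_k$. The authors of [1] expect that $v_n\to0$, and they propose selecting the admissible element with the smallest $v_n$.

Burusheva and Temlyakov [6] extended (2) to Banach spaces. For compact dictionaries, Siegel and Xu [7] and Li and Siegel [8] controlled the $v_k$ by entropy numbers and obtained faster rates for OGA. The dictionary $\mathcal A$ is not precompact, since $\psi_x\to0$ weakly at the boundary, so those results give no gain here. We know of no earlier estimate of the largest possible $S_n$ for $\mathcal A$.

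We obtain three results. Throughout, $c,C$ and the constants implied by $\asymp$ are positive and depend only on $d$. Put
$$\ell=\min\{n,\log^d(e/t)\},\qquad\text{with }\ell=n\text{ if }t=0.$$
First, taking the supremum over all inputs and all $t$-runs of length $n$,
$$\sup S_n\asymp n\,\ell\,\log^d(2n/\ell),\qquad 0\le t\le2^{-12d}.\tag{3}$$
The upper bound holds for every $t\le1$ (Theorems 1 and 4). Thus for fixed $t>0$, no selection rule makes the right side of (2) smaller in order than $Mn^{-1/2}\log^{-d/2}n$. In the setting of [1], the gain is at most one logarithm.

Second, a large $S_n$ implies more than (2) states. Every run on $f\in\mathcal H(\mathcal A,M)$ satisfies
$$\|f_{n+1}\|\le \frac{2M}{\sqrt{S_n}}\exp\Big(-\frac{S_n}{16\pi^{2d}n}\Big).\tag{4}$$
Among runs with unrestricted $t_k$, this is optimal for $n\le S_n\le cn^2$, apart from the constants (Theorems 2 and 5).

Third, $v_n\to0$ fails for every infinite $t$-run with $t>0$ (Theorem 3).

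The proofs adapt several known ideas. Lemma 1 is a vector-valued, several-variable Bernstein inequality of the kind proved for rational functions by Pekarskii [9] and, through Hankel operators, by Peller [10]. Lemma 2 uses an interpolation determinant, as in [11]. Lemma 3 uses the damping factors of Jones [12]. The step from a Bernstein-type inequality to geometric decay is familiar from Lebesgue-type inequalities for greedy algorithms [13]. Zero sets made of concentric rings, used in our example, are classical in Bergman space theory [14], [15].

Section II collects the properties of $\mathcal A$ that we need. Section III derives the estimates that hold for all inputs, and Section IV constructs the extremal runs. Section V states what remains open.

## II. WOGA on the Product-Szegő Dictionary

### A. Normalized Remainders

The functions $u_k=(\psi_k-P_{k-1}\psi_k)/v_k$ are orthonormal. If $G\in H^2$ vanishes at $x_1,\dots,x_{k-1}$, then $G\perp H_{k-1}$, so
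$$\langle G,u_k\rangle=w(x_k)G(x_k)/v_k.\tag{5}$$
By (1), the functions $F_k=f_k/\|f_k\|_*$ satisfy
$$w|F_k|\le1,\qquad F_k(x_j)=0\quad(j<k),\qquad w(x_k)|F_k(x_k)|\ge t_k.\tag{6}$$

Write $b_a(z)=(z-a)/(1-\bar az)$, and let $\rho(a,z)=|b_a(z)|$ be the pseudohyperbolic metric on $\mathbb D$. For $y\in\mathbb D^d$, the involution $\varphi(z)=(-b_{y_i}(z_i))_{i\le d}$ exchanges $y$ and $0$ and preserves $\rho$ in each coordinate. Since $w\circ\varphi=w|\psi_y|$, the functions $\psi_y\cdot(F_k\circ\varphi)$ and the points $\varphi(x_k)$ also satisfy (6). In arguments based on (6), we may therefore move any one point to the origin.

### B. A Vector-Valued Bernstein Inequality

**Lemma 1.** *Let $P$ be the orthogonal projection onto the span of any $n$ elements of $\mathcal A$. For all $G_1,\dots,G_m\in H^2$,*
$$\sum_{j=1}^m\|PG_j\|^2\le\pi^{2d}\,n\,\sup_{z\in\mathbb D^d}w(z)^2\sum_{j=1}^m|G_j(z)|^2 .$$

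*Proof.* We may assume that the supremum is $1$. Let $dV$ be normalized volume on $\mathbb D^d$. Let $\gamma_p$ be the Taylor coefficients of $(1-z)^{-1/2}$, so that $\sum_{p+q=r}\gamma_p\gamma_q=1$. For a multi-index $\alpha$, define
$$\mu_\alpha=\int\frac{|z^\alpha|^2}{w}\,dV=\prod_i\int_0^1\frac{s^{\alpha_i}\,ds}{\sqrt{1-s}}\le\prod_i\int_0^1\frac{s^{\alpha_i-1/2}\,ds}{\sqrt{1-s}}=\pi^d\prod_i\gamma_{\alpha_i}.$$
Hence $\sum_{\alpha+\beta=\nu}\mu_\alpha\mu_\beta\le\pi^{2d}$ for every $\nu$.

Denote Taylor coefficients by hats. For $u$ in the range of $P$, define the matrices
$$\Gamma_{\alpha\beta}=\sqrt{\mu_\alpha\mu_\beta}\;\hat u(\alpha+\beta),\qquad T^j_{\alpha\beta}=\frac1{\sqrt{\mu_\alpha\mu_\beta}}\int G_j\,\bar z^{\alpha+\beta}\,dV .$$
The Hilbert–Schmidt norm of $\Gamma$ is at most $\pi^d\|u\|$. Since $\hat\psi_x(\nu)=w(x)\bar x^\nu$, every column of $\Gamma$ lies in the span of the vectors $(\sqrt{\mu_\alpha}\,\bar x^\alpha)_\alpha$, where $x$ runs over the $n$ parameters. Let $\Pi$ be the orthogonal projection onto this span. It does not depend on $u$.

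We have $\int G_j\bar z^\nu dV=\hat G_j(\nu)/\prod_i(\nu_i+1)$, and the denominator counts the pairs with $\alpha+\beta=\nu$. Therefore
$$\langle G_j,u\rangle=\sum_{\alpha,\beta}T^j_{\alpha\beta}\overline{\Gamma_{\alpha\beta}},\tag{7}$$
with absolute convergence.

The row operator $T=(T^1,\dots,T^m)$ is a contraction. Indeed, for finitely supported sequences $\xi,\eta^1,\dots,\eta^m$, put $X=\sum\xi_\alpha\mu_\alpha^{-1/2}\bar z^\alpha$ and $Y_j=\sum\eta^j_\beta\mu_\beta^{-1/2}\bar z^\beta$. Then
$$\begin{aligned}\Big|\sum_{j,\alpha,\beta}T^j_{\alpha\beta}\xi_\alpha\eta^j_\beta\Big|&=\Big|\int X\sum_jG_jY_j\,dV\Big|\\&\le\int|X|\Big(\sum_j|Y_j|^2\Big)^{1/2}\frac{dV}{w}\le\|\xi\|\Big(\sum_j\|\eta^j\|^2\Big)^{1/2}.\end{aligned}$$

Summing (7) by columns, we may replace $T^j$ by $\Pi T^j$. Taking the supremum over unit vectors $u$ gives $\|PG_j\|\le\pi^d\|\Pi T^j\|_{HS}$. Finally, $\Pi T$ is a contraction of rank at most $n$, so $\sum_j\|\Pi T^j\|_{HS}^2=\|\Pi T\|_{HS}^2\le n$. ∎

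### C. Distribution of the Selected Parameters

Put
$$\kappa(a,z)=1-\rho(a,z)^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\bar az|^2}=|\langle e_a,e_z\rangle|^2.$$
Moving $z'$ to $0$ shows that
$$\kappa(a,z)\le3\kappa(a,z')\quad\text{if }\rho(z,z')\le1/2.\tag{8}$$

Fix a maximal set $\Lambda\subset\mathbb D$ with mutual $\rho$-distances at least $1/2$. A $\rho$-disc of radius $r$ has invariant area $r^2/(1-r^2)$. The discs of radius $1/4$ about the points of $\Lambda$ are disjoint and have area $1/15$. If $\kappa(a,\lambda)\ge s$, the disc about $\lambda$ lies in $\{\kappa(a,\cdot)\ge s/3\}$, whose area is at most $3/s$. So the $j$-th largest of the numbers $\kappa(a,\lambda)$, $\lambda\in\Lambda$, is at most $45/j$. For every $a\in\mathbb D$ and nonempty finite $E\subset\Lambda$, it follows that
$$\sum_{\lambda\in E}\kappa(a,\lambda)\le C\log(2|E|),\qquad\sum_{\lambda\in\Lambda}\kappa(a,\lambda)^2\le C.\tag{9}$$

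Assign to each point of $\mathbb D$ one point of $\Lambda$ within distance $1/2$. Doing this in each coordinate partitions $\mathbb D^d$ into *cells* with centres in $\Lambda^d$.

**Lemma 2.** *In a $t$-run with $t>0$:*

*(a) each cell contains at most $C\log^d(e/t)$ selected points;*

*(b) $|\langle\psi_j,\psi_k\rangle|^2\le1-4^{-d-1}t^2$ whenever $j\ne k$.*

*Proof.* Write $|z|_\infty=\max_i|z_i|$. By (6), $|F_k(z)|\le2^d$ for $|z|_\infty\le3/4$.

(a) Move the centre of the cell to $0$, so that its $N$ selected points satisfy $|x_j|_\infty\le1/2$. The $N\times N$ matrix $(F_k(x_j))$ indexed by these points is triangular, and its determinant has modulus at least $t^N$.

Let $m=\lfloor(N/2)^{1/d}\rfloor$. Replace each $F_k$ by its Taylor polynomial of degree less than $m$ in each variable. The new matrix has rank at most $m^d\le N/2$. By Cauchy's estimates, each entry changes by at most $C(2/3)^m$. Thus all singular values of the original matrix are at most $CN$, and at least $N/2$ of them are at most $CN(2/3)^m$. Multiplying them gives $t\le CN(2/3)^{m/2}$. Hence $N^{1/d}\le C\log(2N)+C\log(e/t)$, which implies (a).

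(b) Let $j<k$ and move $x_j$ to $0$. The Schwarz lemma gives $|F_k(z)|\le2^{d+1}|z|_\infty$ for $|z|_\infty\le1/2$. Since $|F_k(x_k)|\ge t$, we get $|x_k|_\infty\ge2^{-d-1}t$. So in some coordinate the original points are at $\rho$-distance at least $2^{-d-1}t$. This proves (b). ∎

## III. New Estimations for WOGA

The bound (2) comes from two inequalities. Put $s_k=(t_k/v_k)^2$. By (5) and (1),
$$|\langle f,u_k\rangle|^2=|\langle f_k,u_k\rangle|^2\ge s_k\|f_k\|_*^2,\tag{10}$$
and for $f\in\mathcal H(\mathcal A,M)$,
$$\|f_k\|^2=\langle f_k,f\rangle\le M\|f_k\|_*.\tag{11}$$
Together they give $\|f_{k+1}\|^{-2}\ge\|f_k\|^{-2}+s_k/M^2$, and hence (2). This argument uses nothing specific to $\mathcal A$. We now add the information from Section II.

### A. Upper Bound for $S_n$

Applying Lemma 1 directly to $F_1,\dots,F_n$ gives only $S_n\le\pi^{2d}n^2$. To do better, we first localize each $F_k$ by a bounded holomorphic factor.

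**Lemma 3.** *Let $E\subset\Lambda$ with $1\le|E|\le N$. There are bounded holomorphic functions $\chi_\lambda$ on $\mathbb D$, for $\lambda\in E$, such that*
$$|\chi_\lambda(a)|\ge1\ \text{ if }\rho(a,\lambda)\le\tfrac12,\qquad\sum_{\lambda\in E}|\chi_\lambda(z)|^2\le C\log(2N)\ \text{ for all }z\in\mathbb D.$$

*Proof.* Order $E$ so that $|\lambda_1|\ge|\lambda_2|\ge\cdots$. Put $\varepsilon=1/\log(2N)$ and
$$h_j(z)=\sum_{i\le j}(1-|\lambda_i|^2)\frac{1+\bar\lambda_iz}{1-\bar\lambda_iz},\qquad g_j(z)=\frac{1-|\lambda_j|^2}{1-\bar\lambda_jz}=1+\bar\lambda_jb_{\lambda_j}(z).$$
Then
$$\operatorname{Re}h_j(z)=\sum_{i\le j}\frac{(1-|\lambda_i|^2)(1-|\lambda_iz|^2)}{|1-\bar\lambda_iz|^2}\ge\sum_{i\le j}|g_i(z)|^2 .$$
Comparison with an integral gives
$$\sum_j|g_je^{-\varepsilon h_j}|^2\le\int_0^\infty e^{-2\varepsilon s}\,ds=\tfrac12\log(2N).$$

For $i\le j$ we have $1-|\lambda_i\lambda_j|^2\le2(1-|\lambda_j|^2)$. So (9) gives $\operatorname{Re}h_j(\lambda_j)\le2\sum_i\kappa(\lambda_j,\lambda_i)\le C/\varepsilon$. If $\rho(a,\lambda_j)\le1/2$, then $|g_j(a)|\ge1/2$, and Harnack's inequality gives $\operatorname{Re}h_j(a)\le3C/\varepsilon$. We may therefore take $\chi_{\lambda_j}$ to be a fixed constant multiple of $g_je^{-\varepsilon h_j}$. ∎

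Consider a $t$-run of length $n$. For $j\ge0$, let $I_j$ be the set of $k\le n$ such that the cell of $x_k$ contains at least $2^j$ and fewer than $2^{j+1}$ selected points. There are at most $n2^{-j}$ such cells. By Lemma 2(a), or trivially if $t=0$, the set $I_j$ is empty unless $2^j\le\min\{n,C\ell\}$.

Fix a nonempty $I_j$. For each $i\le d$, apply Lemma 3 to the set of $i$-th coordinates of the centres of these cells, obtaining functions $\chi^{(i)}_\lambda$. If $k\in I_j$ and the cell of $x_k$ has centre $(\lambda_1,\dots,\lambda_d)$, put
$$G_k(z)=F_k(z)\prod_{i=1}^d\chi^{(i)}_{\lambda_i}(z_i).$$
Each centre occurs fewer than $2^{j+1}$ times, so
$$w^2\sum_{k\in I_j}|G_k|^2\le C2^j\log^d(2n2^{-j}).$$
By (5) and (6), $\|P_nG_k\|\ge|\langle G_k,u_k\rangle|\ge t_k/v_k$. Lemma 1 now yields
$$\sum_{k\in I_j}s_k\le Cn\,2^j\log^d(2n2^{-j}).$$
To sum over $j$, use
$$\log(2n2^{-j})\le C\log(2n/\ell)\big(1+\log^+(\ell2^{-j})\big),\qquad\sum_{2^j\le C\ell}2^j\big(1+\log^+(\ell2^{-j})\big)^d\le C\ell .$$
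This proves the first result.

**Theorem 1.** *Let $0\le t\le1$. Every $t$-run of length $n$, on any $f\in H^2(\mathbb D^d)$, satisfies*
$$S_n\le C\,n\,\ell\,\log^d(2n/\ell).$$

*Remark 1.* Only (1) was used. Theorem 1 therefore covers the rule of [1] that selects the admissible element with the smallest $v_k$.

### B. An Improved Error Bound

Let $f\in\mathcal H(\mathcal A,M)$ and consider any run of length $n$. Put $A=\pi^{2d}$, $S=S_n$, and
$$E_k=\|P_nf_k\|^2=\sum_{j=k}^n|\langle f,u_j\rangle|^2 .$$
Lemma 1 gives $E_k\le An\|f_k\|_*^2$. Combining this with (10), we obtain
$$s_k\le An,\qquad E_{k+1}\le E_k\Big(1-\frac{s_k}{An}\Big).\tag{12}$$

If $S\le8An$, then (4) follows from (2), because $2e^{-1/2}>1$.

Suppose that $S>8An$. Let $p$ be the first index with $S_p\ge S/4$, and $q$ the first with $S_q-S_p\ge S/4$. Since $s_k\le An$, both exist and $S_q\le S/2+2An\le3S/4$. Apply (2) to the first $p$ steps and (12) to the steps $p+1,\dots,q$. This gives
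$$E_{q+1}\le\|f_{p+1}\|^2e^{-S/(4An)}\le\frac{4M^2}{S}\,e^{-S/(4An)}.$$
For the remaining steps, (10) and (11) give
$$E_{q+1}\ge\sum_{k=q+1}^n s_k\frac{\|f_k\|^4}{M^2}\ge\frac S4\cdot\frac{\|f_{n+1}\|^4}{M^2}.$$
Comparing the two estimates and taking fourth roots proves the second result.

**Theorem 2.** *Every run of length $n$ on $f\in\mathcal H(\mathcal A,M)$ satisfies*
$$\|f_{n+1}\|\le\frac{2M}{\sqrt{S_n}}\exp\Big(-\frac{S_n}{16\pi^{2d}n}\Big).$$

### C. Lower Bound for the Distances $v_k$

Consider a $t$-run of length $n$ with $t>0$. By Lemma 2(a), (8) and (9), for each $k$ we have $\sum_j|\langle\psi_j,\psi_k\rangle|^4\le C\log^d(e/t)$. By Lemma 2(b), there is then an integer $m=m(d,t)\ge4$ such that
$$\sum_{j\ne k}|\langle\psi_j,\psi_k\rangle|^m\le\tfrac12\qquad\text{for all }k.\tag{13}$$

The number $(v_1\cdots v_n)^2$ is the Gram determinant of $\psi_1,\dots,\psi_n$. Neither this determinant nor (13) depends on the order of the points. Reorder them so that $w(x_1)\ge\dots\ge w(x_n)$, and let $\tilde v_k$ be the corresponding distances.

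Fix $k$, and let $R=(\langle\psi_j,\psi_i\rangle^m)_{i,j\le k}$. By (13), $R-I$ has norm at most $1/2$ on $\ell^1$. Hence there are $\xi_1,\dots,\xi_k$ with $\sum_j|\xi_j|\le2$ and $\sum_jR_{ij}\xi_j=\delta_{ik}$. Using pointwise powers, define $G=\sum_{j\le k}\xi_j\psi_j^m$. Then
$$w(x_i)^mG(x_i)=\delta_{ik},\qquad i\le k .$$
For $j\le k$ we have $\|\psi_j\|_\infty\le2^d/w(x_j)\le2^d/w(x_k)$, so $\|G\|\le2\,(2^d/w(x_k))^{m-1}$. Since $G$ is orthogonal to $\psi_1,\dots,\psi_{k-1}$,
$$\tilde v_k\ge\frac{|\langle G,\psi_k\rangle|}{\|G\|}=\frac{w(x_k)^{1-m}}{\|G\|}\ge2^{-1-d(m-1)}.$$
Multiplying over $k$, and recalling that $v_k\le1$, gives the third result.

**Theorem 3.** *For $0<t\le1$ there is $\delta=\delta(d,t)>0$ such that every $t$-run, on any $f\in H^2(\mathbb D^d)$, satisfies $v_1\cdots v_n\ge\delta^n$. Consequently, at least half of $v_1,\dots,v_n$ are at least $\delta^2$, and no infinite $t$-run has $v_n\to0$.*

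## IV. Extremal Examples

The construction passes through the disc twice. The first pass makes the weighted modulus of a Blaschke product uniformly small. The second pass returns to the interior, where $v_k$ is now small but the points are still admissible.

### A. A Sequence of Rings in the Disc

Fix positive integers $J,K,L$ with $L4^K\le4^J$. On the circle of radius $r_j=2^{-4^{-j}}$, $j\ge0$, define two disjoint *rings*
$$X_j=\{z:z^{4^j}=1/2\},\qquad Y_j=\{z:z^{L4^j}=-2^{-L}\}.$$
List the points $a_1,a_2,\dots$ ring by ring, in the order
$$X_0,\dots,X_{J-1},\quad Y_0,\dots,Y_{K-1},\quad X_J,X_{J+1},\dots .$$
In this subsection $w$ and $\|\cdot\|_*$ refer to one variable. Put $\Phi_0=1$, $\Phi_k=b_{a_1}\cdots b_{a_k}$, and
$$\sigma_k=\frac{w(a_k)}{\|\Phi_{k-1}\|_*},\qquad\tau_k=\sigma_k|\Phi_{k-1}(a_k)|\le1 .$$
We shall show that
$$\sigma_k\ge\frac1{18},\qquad\sum_{k\le4^J}\sigma_k^2\ge\frac{KL\,4^J}{324},\qquad\tau_k\ge2^{-10L}.\tag{14}$$

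*1) The factor of one ring.* The Blaschke product of the ring $\{z^m=\omega\}$ has modulus $\rho(\omega,z^m)$. Let $q=|\omega|\le1/2$. The triangle inequality gives
$$q-|\zeta|\le\rho(\omega,\zeta)\le q+|\zeta|.\tag{15}$$
If $|\zeta|=q^s$ with $0<s\le1/4$, write $q=e^{-2y}$. Then
$$\rho(\omega,\zeta)\ge\frac{q^s-q}{1-q^{1+s}}=\frac{\sinh((1-s)y)}{\sinh((1+s)y)}\ge q^{5s},\tag{16}$$
because $(1-s)y>1/4$ and $\coth\le5$ on $[1/4,\infty)$. Finally, if $a$ belongs to the ring and $r=|a|$, differentiating $b_\omega(z^m)$ at $a$ gives
$$\prod_{a'\ne a}\rho(a',a)=\frac{(1-r^2)\,m\,r^{m-1}}{1-r^{2m}}\ge q,\tag{17}$$
where $a'$ runs over the other points of the ring.

*2) Estimation of $\sigma_k$.* We claim that
$$\|\Phi_k\|_*\le9\cdot2^{-j}\quad\text{if }\Phi_k\text{ vanishes on }X_0,\dots,X_{j-1}.\tag{18}$$
Given $z$, let $i\ge0$ be the least index with $|z|\le r_i$. Then $w(z)^2\le4^{1-i}\log4$, so $w(z)\le3\cdot2^{-i}$. This suffices if $i\ge j$. If $i<j$, then (15) gives
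$$|\Phi_k(z)|\le\prod_{l=i}^{j-1}\tfrac12\big(1+2^{1-4^{l-i}}\big)\le3\cdot2^{i-j},$$
which proves (18).

By concavity, $w(r_j)^2=1-4^{-4^{-j}}\ge\frac34\,4^{-j}$, so $w(r_j)\ge2^{-j-1}$. Therefore
$$\sigma_k\ge\frac1{18}\quad\text{if }a_k\in X_j,\qquad\sigma_k\ge\frac{2^{J-j}}{18}\quad\text{if }a_k\in Y_j.\tag{19}$$
Fewer than $4^J$ points precede $X_J$. Each of the $K$ rings $Y_j$ has $L4^j$ points, and so contributes at least $L4^J/324$ to $\sum\sigma_k^2$. This proves the first two parts of (14).

*3) Estimation of $\tau_k$.* Let $|a_k|=r_j$. We use (16) and $\sum_{i<j}4^{i-j}<1/3$. The rings $X_i$ with $i<j$ together contribute a factor at least $2^{-5/3}$ to $|\Phi_{k-1}(a_k)|$. The earlier rings $Y_i$ with $i<j$ together contribute at least $2^{-5L/3}$.

If $a_k\in X_j$, all its other predecessors lie in $X_j$. By (17) and (19),
$$\tau_k\ge\tfrac1{18}\cdot2^{-5/3-5L/3}\cdot\tfrac12\ge2^{-10L}.$$

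If $a_k\in Y_j$, there are three further factors.

- Its predecessors in $Y_j$ contribute at least $2^{-L}$, by (17).
- The ring $X_j$ contributes at least $4/(5L)$. Indeed, $\zeta=a_k^{4^j}$ satisfies $\zeta^L=-2^{-L}$, so $|\zeta-\frac12|\ge\sin\frac{\pi}{2L}\ge\frac1L$, while $|1-\zeta/2|\le5/4$.
- By (15), the rings $X_i$ with $j<i<J$ contribute at least $\prod_i\frac12(1-2^{1-4^{i-j}})\ge2^{j-J}$.

The last factor cancels the power of $2$ in (19), and we obtain
$$\tau_k\ge\frac1{18}\cdot\frac4{5L}\cdot2^{-5/3-8L/3}\ge\frac{2^{-8L/3}}{72L}\ge2^{-10L}.$$
This completes the proof of (14).

### B. Sharpness of the Bound for $S_n$

The Takenaka–Malmquist functions $B_k=e_{a_k}\Phi_{k-1}$ are orthonormal, and $B_1,\dots,B_k$ span the same space as $e_{a_1},\dots,e_{a_k}$. Since $\|e_a\|_\infty\le2/w(a)$,
$$|\langle B_k,e_{a_k}\rangle|=|\Phi_{k-1}(a_k)|=\tau_k/\sigma_k,\qquad\|B_k\|_*\le2/\sigma_k .$$

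Enumerate the $d$-tuples of positive integers by increasing maximum, breaking ties lexicographically. If the $p$-th tuple is $(k_1,\dots,k_d)$, set
$$x_p=(a_{k_1},\dots,a_{k_d}),\qquad U_p=B_{k_1}\otimes\dots\otimes B_{k_d}.$$
The enumeration respects the coordinatewise order. Hence $\psi_p$ is a combination of $U_1,\dots,U_p$ with nonzero last coefficient. It follows that $H_p=\operatorname{span}\{U_1,\dots,U_p\}$ and
$$v_p=\prod_i\frac{\tau_{k_i}}{\sigma_{k_i}},\qquad\|U_p\|_*\le\prod_i\frac2{\sigma_{k_i}}.$$

Take $f=\sum_{p\le n}\varepsilon^pU_p$, so that $f_p=\sum_{p\le p'\le n}\varepsilon^{p'}U_{p'}$. For small enough $\varepsilon>0$ and all $p\le n$,
$$|\langle f_p,\psi_p\rangle|=\varepsilon^pv_p,\qquad\|f_p\|_*\le2\varepsilon^p\|U_p\|_* .$$
Thus (1) holds with
$$t_p=2^{-d-1}\prod_i\tau_{k_i}\ge2^{-12dL},\qquad\frac{t_p}{v_p}=2^{-d-1}\prod_i\sigma_{k_i}.$$
If $n\ge4^{Jd}$, the run includes all tuples with entries at most $4^J$, and (14) gives
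$$S_n\ge c\,(KL\,4^J)^d.\tag{20}$$

Now let $0\le t\le2^{-12d}$. If $n<4^d$, the choice $J=K=L=1$ gives a $t$-run with $S_n\ge c$, which is enough. Otherwise choose $J$ with $4^{Jd}\le n<4^{(J+1)d}$, and put
$$L=\min\Big\{4^{J-1},\Big\lfloor\frac{\log_2(1/t)}{12d}\Big\rfloor\Big\},\qquad K=\lfloor\log_4(4^J/L)\rfloor ,$$
with $L=4^{J-1}$ if $t=0$. Then $K,L\ge1$, $L4^K\le4^J$, and all $t_p\ge t$. Moreover, $L^d\asymp\ell$ and $K\asymp\log(2n/\ell)$. Substituting in (20) proves the lower bound in (3).

**Theorem 4.** *For every $n\ge1$ and $0\le t\le2^{-12d}$, there is a finite combination $f$ of elements of $\mathcal A$, depending on $n$ and $t$, that has a $t$-run of length $n$ with*
$$S_n\ge c\,n\,\ell\,\log^d(2n/\ell).$$

*Remark 2.* Lowering every $t_k$ to $t$ preserves (1). So for a constant weakness parameter $0<t\le2^{-12d}$, the supremum of $\sum_{k\le n}v_k^{-2}$ has order $n\log^d(2n)$, with constants depending on $d$ and $t$.

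### C. Sharpness of the Error Bound

Take $f\equiv1$, which is itself an element of $\mathcal A$, and select $x_k=(a_k,0,\dots,0)$. The function $1-\overline{\Phi_k(0)}\Phi_k$ is orthogonal to $\Phi_kH^2(\mathbb D)$, and so lies in the span of $e_{a_1},\dots,e_{a_k}$. Therefore
$$f_{k+1}(z)=\overline{\Phi_k(0)}\,\Phi_k(z_1).$$
We obtain a run with $t_k=\tau_k$ and $t_k/v_k=\sigma_k$.

Let $1\le\theta\le2^{-15}n$. Choose $J$ with $4^J\le n<4^{J+1}$, and put $m=\lceil1296\,\theta\rceil$. If $m\le J$, which holds when $\theta\le2^{-15}\log n$, take $K=m$ and $L=1$. Otherwise take $K=1$ and $L=m$. In both cases $L4^K\le4^J$, and (14) gives
$$S_n\ge m4^J/324\ge\theta n.$$

The first $n$ points come no later than the ring $X_{J+1}$. The factor of each ring $X_j$ has modulus $1/2$ at the origin, and that of each $Y_j$ has modulus $2^{-L}$. Hence
$$\|f_{n+1}\|=|\Phi_n(0)|\ge2^{-J-2-m}\ge n^{-1/2}e^{-C\theta}.$$
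Comparing this with Theorem 2 also shows that $S_n\le C\theta n$. We have proved the following.

**Theorem 5.** *Let $1\le\theta\le2^{-15}n$. The function $f\equiv1\in\mathcal H(\mathcal A,1)$ has a run of length $n$ with*
$$\theta n\le S_n\le C\theta n,\qquad\|f_{n+1}\|\ge\frac1{\sqrt{S_n}}\exp\Big(-C\,\frac{S_n}{n}\Big).$$
*If $\theta\le2^{-15}\log n$, the run can be chosen with all $t_k\ge2^{-10}$.*

## V. Conclusion

On the product-Szegő dictionary, with weakness parameters bounded below, the a posteriori bound of [1] improves the a priori rate by at most a factor of order $\log^{d/2}n$. This factor is attained when the lower bound on the weakness parameters is at most $2^{-12d}$. The same computed quantity $S_n$ certifies the stronger estimate (4), whose form is optimal among runs with unrestricted weakness parameters.

Two questions remain open. For $t>2^{-12d}$, and in particular for OGA, we have not shown that the logarithms in Theorem 1 are needed. For $d\ge2$ and fixed $t>0$, we have not shown that (4) is sharp when $S_n/n$ is much larger than $\log n$.
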